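# Compiling Uncertainty Away When Actions Do Not Spread It

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformant planning problems of bounded width have complete translations into classical problems of polynomial size, because polynomially many initial states can stand for all the others. We show that such translations exist for a more general reason. Call a deterministic action *non-spreading* if it never increases the number of unknown fluents of a set of states or, more generally, the total size of its projections on a fixed list of contexts. We prove that any sequence of such actions, however long, is computed by a circuit whose size is polynomial in the problem and in the initial value of this count. A sound and complete translation, polynomial in the same two quantities, follows, although its plans may contain exponentially many auxiliary steps. It covers bounded width, and also sorting network synthesis, which has maximal width and no small set of representative initial states.

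The condition marks an exact boundary. Take a finite set of Boolean action schemas, each of them monotone, conservative, bijective, or of arity at most three, used together with assignments and classical control. If the schemas are all non-spreading, all affine, all disjunctive, or all conjunctive, there is a polynomial translation. Otherwise plan existence is EXPSPACE-complete and translations need exponentially many fluents. At arity four, we exhibit a domain whose optimal worst-case translation size is $N^{\Theta(\log N)}$ for problems of size $N$.

## 1. Introduction

A conformant plan has to reach the goal from every possible initial state without the help of observations. Deciding whether one exists is EXPSPACE-complete (Haslum & Jonsson, 1999; Rintanen, 2004), whereas classical planning is in PSPACE (Bylander, 1994). Uncertainty therefore cannot always be compiled away at polynomial cost, and one would like to know when it can.

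Palacios and Geffner (2009) gave the first broad answer. They translate deterministic problems of bounded *conformant width* into classical problems of polynomial size. They also explain why this works: such a problem has a polynomial *basis*, a set of initial states such that any plan for them is a plan for all. This leaves open the status of the benchmarks to which they assign maximal width. One of these, Sortnet, asks for a sorting network, and all its bases are exponential. Another, Adder, asks for a circuit. Width does not tell the two tasks apart.

We show that there is a fundamental difference between their kinds of actions. Width measures how many unknown fluents can influence a literal. What matters here is whether an action can make *more* fluents unknown than there were before. A logic gate that keeps its inputs can do so, and a comparator cannot. Neither can an action that moves one of many interchangeable objects to a place that happens to be free.

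The main result is that deterministic actions that do not spread uncertainty keep beliefs compact forever. This holds regardless of the width, of the number of fluents that an action touches, and of the length of the plan. The proof shows that if no action increases a count of single local facts, then none increases the count of *pairs* of such facts. It also shows that any stretch of a plan over which the second count is constant collapses to one small circuit.

We then turn to problems built from a fixed set of action schemas. For four natural kinds of schemas we prove a dichotomy: apart from three degenerate families, polynomial translations exist exactly when the schemas are non-spreading. For schemas that conserve the number of objects, the criterion is simply monotonicity. We also give a domain whose translations are neither polynomial nor exponential. None of these size bounds rests on a complexity assumption.

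There are two limitations besides determinism. Our translations are small, but unlike those for bounded width, they may add exponentially many auxiliary steps to a plan. For Sortnet a superpolynomial number is unavoidable unless NP = coNP. Also, the classification of arbitrary schemas leaves one case in which we do not determine the translation size.

Section 2 fixes the model. Section 3 defines non-spreading actions, Section 4 shows that they keep beliefs compact, and Section 5 gives the translation. Section 6 classifies action schemas, Section 7 presents the intermediate domain, and Section 8 adds sensing. Related work and a summary follow. Formal proofs are in the appendix.

## 2. Conformant Problems and Translations

### 2.1 Syntax and Semantics

A problem $P=\langle F,I,O,G\rangle$ has a set $F$ of $n$ fluents, a satisfiable set $I$ of initial clauses, a set $O$ of actions, and a set $G$ of goal clauses. An action has a precondition, which is a set of literals, and conditional effects $C\to L$. We write $|P|$ for the size of $P$.

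All actions are deterministic, and additions override deletions. Each action is thus a function on the set $\{0,1\}^n$ of states, computed by a circuit of size $O(|P|)$. Circuits have fan-in two, and their size is their number of gates. An action sequence $\pi$ is identified with the composition of its actions.

The sequence $\pi$ is *executable* on a set $X$ of states if, from each state in $X$, every action finds its precondition true. It *solves* $X$ if, in addition, all states in the belief $\pi(X)$ satisfy $G$. A *conformant plan* is a sequence that solves the set $S_0$ of models of $I$.

**Definition 1** (Basis). A non-empty set $B\subseteq S_0$ is a *basis* if every sequence that solves $B$ is a conformant plan.

The set $S_0$ is always a basis. Palacios and Geffner (2009, Theorem 31) prove that problems of bounded width, with literal goals and with $I$ in prime implicate form, have a basis of polynomial size. This is the only property of width that we use.

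### 2.2 Translations

We adopt their notions of soundness and completeness, with arbitrary auxiliary actions in place of their merge actions.

**Definition 2** (Translation). A *translation* of $P$ is a classical problem with one action for each action of $P$ and any number of *auxiliary* actions. It is *sound* if deleting the auxiliary actions from any of its plans leaves a conformant plan for $P$. It is *complete* if every conformant plan for $P$ arises in this way.

## 3. Non-Spreading Actions

A deterministic action never increases the number of states in a belief, but this number is usually exponential. We ask for the same property of a count that is small.

**Definition 3** (Local Cardinality). A list of *contexts* is a list $\mathcal S=(F_1,\dots,F_m)$ of sets of fluents whose union is $F$. A *cell* is an index $j$ together with an assignment to $F_j$, and it contains the states that agree with that assignment. The *local cardinality* $\lambda(Y)$ of a set $Y$ of states is the number of cells that meet $Y$.

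Thus $\lambda(Y)$ is the sum of the sizes of the projections of $Y$ on the contexts.

**Definition 4** (Non-Spreading). A map $f$ on states is *non-spreading on* $X$ if
$$\lambda(f(Y))\le\lambda(Y)\qquad\text{for every }Y\subseteq X .$$
A problem is *non-spreading for* $B$ *and* $\mathcal S$ if, whenever a sequence $\pi$ followed by an action $a$ is executable on $B$, the action $a$ is non-spreading on $\pi(B)$.

At one extreme there is a single context $F$, and $\lambda(Y)=|Y|$. Every deterministic problem is then non-spreading. In particular, a problem of bounded width is non-spreading for a basis $B$ with $\lambda(B)$ polynomial.

At the other extreme each fluent is its own context, and the cells are the literals. For non-empty $Y$ we then have $\lambda(Y)=n+u(Y)\le 2n$, where $u(Y)$ is the number of fluents that are not constant on $Y$. When we call a map $g:\{0,1\}^k\to\{0,1\}^k$ non-spreading without qualification, we mean that $u(g(Y))\le u(Y)$ for all $Y\subseteq\{0,1\}^k$.

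This last property is often easy to verify. Say that $g$ *copies* if flipping one input can flip two or more outputs. It is *monotone* if $x\le y$ implies $g(x)\le g(y)$ coordinatewise, and *conservative* if it preserves the number of ones.

**Proposition 5.** *A map that does not copy is non-spreading if it is monotone, or conservative, or bijective, or has arity at most three. A conservative map does not copy if and only if it is monotone.*

**Example.** The comparator
$$move(x,y):\quad x,\neg y\;\to\;\neg x\wedge y$$
moves an object from place $x$ to place $y$ if there is one to move and $y$ is free. It is monotone and conservative, and hence non-spreading. So are swapping two places and shifting a row of objects until they are blocked. Emptying or filling a place is non-spreading too. These actions describe, for instance, a robot with a one-object gripper that must collect an unknown arrangement of interchangeable objects, at most one per place.

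Sortnet has only comparators, a completely unknown initial state, and the goal that the bits be sorted. Its width is $n$. For every unsorted bit vector there is a network that sorts all vectors except that one (Chung & Ravikumar, 1990), so every basis has at least $2^n-n-1$ states. Yet Sortnet is non-spreading for $B=S_0$ with $\lambda(B)=2n$.

## 4. Beliefs that Remain Compact

Local cardinality is not itself a measure of progress. In Sortnet every fluent stays unknown throughout, so $\lambda$ never changes. Progress becomes visible when cells are counted in pairs. Let $\Phi(X)$ be the number of ordered pairs of cells $(c,d)$ such that $X\cap c\cap d\neq\emptyset$. Then
$$\Phi(X)=\sum_c\lambda(X\cap c)\le\lambda(X)^2 .$$

**Lemma 6** (Pairs). *If $f$ is non-spreading on $X$, then $\Phi(f(X))\le\Phi(X)$.*

The proof passes through the mixed pairs, in which one cell refers to the state before $f$ and the other to the state after it. Each half of the comparison applies Definition 4 to subsets of $X$. The case of equality is rigid.

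**Lemma 7** (Equality). *Let $f$ be non-spreading on $X$ with $\Phi(f(X))=\Phi(X)$. For a cell $d$, let $X_d=\{x\in X: f(x)\in d\}$. Then a state $x\in X$ belongs to $X_d$ if and only if every cell containing $x$ meets $X_d$.*

In words, each local fact that holds afterwards is equivalent to a conjunction of local constraints beforehand. The lemma applies to a whole stretch of a plan at once, however many actions it contains. Since $\Phi$ can drop only $\lambda(X)^2$ times, we obtain the central result.

**Theorem 8** (Compactness). *Let $X$ be a non-empty set of states with $\lambda(X)\le\kappa$. Let $\pi=a_1,\dots,a_T$ be a sequence of actions of $P$, each non-spreading on the image of $X$ under the preceding ones. Then some circuit of size $O(\kappa^3(\kappa+|P|))$ agrees with $\pi$ on $X$.*

The bound does not depend on $T$. As an illustration, take two unknown fluents and singleton contexts, so that $\Phi=12$. The action $move(x,y)$ rules out the combination $x,\neg y$ and lowers $\Phi$ to 10. Afterwards, moves in either direction leave $\Phi$ unchanged, and any number of them amounts to a swap or to nothing.

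## 5. The Translation $K_{B,s}$

The classical state will hold a circuit for the actions done so far. It is convenient to describe the translation as a nondeterministic program with bounded memory. Such a program becomes a classical problem by a standard encoding (Lemma A.1), in which its internal steps are auxiliary actions.

**Definition 9** (Translation $K_{B,s}$). Let $B\subseteq S_0$ be given by a circuit that recognizes it, and let $s\ge n$ be an integer. Then $K_{B,s}(P)$ encodes the program that starts with the identity circuit $C$ and repeatedly makes one of the following choices.

- Pick an action $a$ and a circuit $C'$ of size at most $s$. Check that, for all $x\in B$, the state $C(x)$ satisfies the precondition of $a$ and $C'(x)=a(C(x))$. Do $a$, and replace $C$ by $C'$.
- Check that $C(x)$ satisfies $G$ for all $x\in B$, and accept.

The program rejects if a check fails.

**Theorem 10** (Properties of $K_{B,s}$). *The translation $K_{B,s}(P)$ can be built in time polynomial in $|P|$, $s$, and the description of $B$. It is sound if $B$ is a basis. It is complete if $P$ is non-spreading for $B$ and some contexts with $\lambda(B)\le\kappa$, and $s\ge c\,\kappa^3(\kappa+|P|)$ for an absolute constant $c$.*

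The contexts need not be known to the translation. With one context and a polynomial basis, the theorem recovers the existence of complete translations of polynomial size for bounded width. With singleton contexts and $B=S_0$, it gives one for every problem whose actions never increase the number of unknown fluents, whatever its initial and goal clauses.

The checks enumerate states, so they take exponentially many auxiliary steps. Some such cost has to be paid. Recognizing sorting networks is coNP-complete (Parberry, 1991). A polynomial-time, sound and complete translation of Sortnet with polynomial plan growth would put this task in NP. Section 6.2 shows that for fixed non-spreading schemas the exponential cost can be made additive.

## 6. Action Schemas

Planning domains are given by a few schemas that can be applied to different fluents. We now ask which sets of schemas admit polynomial translations.

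A *schema* is a map $g:\{0,1\}^k\to\{0,1\}^k$. Applying it to $k$ distinct fluents replaces their values by the image under $g$. For fixed $k$ this takes a constant number of conditional effects.

**Definition 11** ($\Gamma$-Problem). Let $\Gamma$ be a finite set of schemas. In a $\Gamma$-*problem* the fluents are divided into *control* and *data* fluents. The control fluents are initially known, and effects on them are conditioned only on control fluents. Each action performs at most one operation on the data: it applies a schema of $\Gamma$, or it assigns true or false to one data fluent. There is no further restriction on preconditions, initial clauses, or goals.

### 6.1 Classification

Call $\Gamma$ *degenerate* if the output coordinates of its schemas are all affine over $GF(2)$, or all disjunctions of inputs, or all conjunctions of inputs. Constants are allowed in each case.

**Theorem 12** (Classification). *Let $\Gamma$ be a finite set of schemas.*

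1. *If $\Gamma$ is degenerate, or all its schemas are non-spreading, then $\Gamma$-problems have a sound and complete polynomial-time translation, and plan existence is PSPACE-complete.*
2. *If $\Gamma$ is not degenerate and some schema copies, then plan existence is EXPSPACE-complete. Moreover, for some $\varepsilon>0$, there are arbitrarily large $\Gamma$-problems $P$ for which every sound and complete translation has at least $2^{|P|^\varepsilon}$ fluents.*
3. *If no schema copies, then every solvable $\Gamma$-problem has a plan of length $2^{O(n^2)}$, and plan existence is in NEXP.*

By Proposition 5, the first two cases are exhaustive for the following kinds of schemas.

**Corollary 13** (Dichotomy). *Suppose that each schema in the finite set $\Gamma$ is monotone, conservative, bijective, or of arity at most three. Then $\Gamma$-problems have sound and complete translations of polynomial size if and only if $\Gamma$ is degenerate or all its schemas are non-spreading. Otherwise plan existence is EXPSPACE-complete. If all the schemas are conservative, the polynomial case holds if and only if they are all monotone.*

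As an illustration, the schema $move(x,y)$ can be compiled away. Now add a single condition, so that the object moves only if a third place $z$ is occupied. The schema is still conservative, but it is no longer monotone, and the problem becomes EXPSPACE-complete. The same happens with the circuit-building schema $(x,y,z)\mapsto(x,y,\neg(x\wedge y))$.

### 6.2 Plan Length

For fixed non-spreading schemas, the circuit can be maintained without guessing. It suffices to propagate clauses of at most two literals, and to record only the operations that these clauses do not show to be trivial.

**Theorem 14.** *Let $\Gamma$ be a finite set of non-spreading schemas. Then $\Gamma$-problems have a sound and complete polynomial-time translation in which every conformant plan of length $T$ arises from a classical plan of length at most $|P|^{O(1)}(T+2^n)$.*

Binary clauses are close to the predicates $less(i,j)$ of the Sort-2 encoding, which Palacios and Geffner (2009) found to be solvable by their weakest translation. Here they have a different job, which is to keep the exact description of the belief small.

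## 7. A Domain of Intermediate Size

One might expect the absence of copying to be enough for a polynomial translation. It is not. Consider the schema
$$h(a,b,c,e)=(a\wedge\neg b\wedge\neg c,\;\; b\wedge\neg a\wedge\neg c,\;\; c\wedge\neg a\wedge\neg b,\;\; a\wedge b\wedge c).$$
A single object among $a,b,c$ stays where it is, two objects destroy each other, and three fuse into one object at $e$. The output is zero when $a+b+c$ is even and a unit vector when it is odd, so $h$ does not copy. However, it can turn three unknown fluents into four.

Let $\mathcal H$ be the class of $\{h\}$-problems that do not use the assignment of true to a data fluent.

**Theorem 15** (Intermediate Size). *Every problem of size $N$ in $\mathcal H$ has a sound and complete translation that can be built in time $N^{O(\log N)}$. There are arbitrarily large problems in $\mathcal H$ for which every sound and complete translation has $N^{\Omega(\log N)}$ fluents.*

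For the lower bound, a Latin square combines two streams of mutually exclusive events into a stream that is $m$ times longer. Each level of this construction doubles the number of fluents, so logarithmically many levels are affordable. The upper bound shows that the doubling cannot be avoided. The lower bound is about preserving all plans, as completeness requires, and is not a statement about plan existence.

## 8. Sensing

Suppose that there are also sensing actions, which have preconditions, change nothing, and reveal the current value of one fluent. A plan is then a finite tree, and reachable beliefs arise from $S_0$ by actions and observations. An observation whose outcome is not already known strictly reduces local cardinality. Hence each branch contains few such observations, and Theorem 8 applies between them.

**Theorem 16** (Sensing). *Let $P$ be a deterministic problem with sensing actions. Suppose that, for some contexts with $\lambda(S_0)\le\kappa$, every action is non-spreading on every reachable belief in which it is executable. Given $P$ and $\kappa$, plan existence can be decided in space polynomial in $|P|$ and $\kappa$.*

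In particular, for non-spreading schemas, planning with sensing is in PSPACE, like classical planning.

## 9. Related Work

The translations of Palacios and Geffner (2009) have been extended to sensing and to non-deterministic actions (Albore, Palacios, & Geffner, 2009, 2010). Bonet and Geffner (2014) developed widths for belief tracking, and small samples of initial states underlie several later planners (Albore, Ramírez, & Geffner, 2011; Grastien & Scala, 2020). The polynomial guarantees in this line of work come from having few relevant tags, few sample states, or small local beliefs. Our contexts serve a different purpose. They need not be closed under relevance, and the projections on them need not determine the belief. They only supply a count.

Representing a belief by a circuit over the initial state is due to Shahaf and Amir (2007). In general that circuit grows with the history. Theorem 8 gives a condition under which it need not grow.

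The closest technical precedents are in circuit complexity. Mayr and Subramanian (1992) studied gates without fan-out. Our non-spreading schemas are their *scatter-free* gates, and schemas that do not copy are their *adjacency-preserving* gates. The simulation of fan-out in the proof of Theorem 12 follows their idea. Gál and Robere (2020) showed that a comparator circuit on $n$ wires has only $O(n^2)$ useful gates. Lemmas 6 and 7 extend this phenomenon from the comparator to all non-spreading maps, of any arity and for any contexts. Aaronson, Grier, and Schaeffer (2017) classified the reversible gates, also in a model without free fan-out.

Storing an exponential tape in a belief, with one cell per initial state, follows Rintanen (2004). The last step in the lower bound of Theorem 15 is a standard fooling-set argument (Birget, 1992). Finally, Nebel (2000) studies compilations that also bound the growth of plans. Our upper bounds do not meet his requirement of polynomial growth, while our lower bounds hold even when growth is unrestricted.

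## 10. Summary

We have shown that deterministic actions that do not increase a polynomial local count of possibilities keep beliefs compact. This yields sound and complete translations of polynomial size, both for bounded width and for problems with no small basis. For monotone, conservative, bijective, and at most ternary schemas, non-spreading is the exact criterion for such translations outside three degenerate families.

The translation size remains undetermined for general schemas that spread uncertainty without copying it. Theorem 15 shows that it can be superpolynomial there. Non-deterministic actions, and the practical value of the translations, also remain to be studied.

## Appendix A. Proofs

Results from the body keep their numbers. We begin with the encoding of programs, which is Bylander's (1994) with labels added.

**Lemma A.1.** *Let $M$ be a nondeterministic Turing machine with an initialized tape of $\sigma$ cells, some of whose transitions carry labels from a set $A$. In time polynomial in $|M|$, $\sigma$, and $|A|$, one can build a classical problem with one action per label whose plans, with the other actions deleted, are exactly the label sequences of the accepting runs of $M$.*

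*Proof.* Use fluents for the machine state, the head position, and the tape contents. Add a fluent $ready$, initially true, and a fluent $req_a$ for each label, initially false. Each transition and head position gives an auxiliary action that requires $ready$ and performs the transition. If the transition has label $a$, this action also deletes $ready$ and adds $req_a$. The action $a$ requires $req_a$, deletes it, and adds $ready$. The goal is $ready$ together with the accepting state. $\square$

**Proof of Proposition 5.** Suppose that $g$ is conservative, and let $x<y$ be adjacent. The weights of $g(x)$ and $g(y)$ differ by one, so these images are adjacent if and only if $g(x)<g(y)$. This proves the second statement.

Now let $g$ be any map that does not copy. By following shortest paths, we see that $g$ does not increase Hamming distances. Let $Q$ be the smallest subcube containing a non-empty set $Y$. It has dimension $u(Y)$.

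If $g$ is monotone, then $g(Q)$ lies between the images of the least and greatest points of $Q$. These images differ in at most $u(Y)$ positions, so $u(g(Y))\le u(Y)$. If $g$ is conservative, it is monotone by the above. If $g$ is bijective, it maps edges injectively to edges. It is then an automorphism of the cube, and only permutes and negates coordinates.

For arity at most three, the only case needing an argument is $u(Y)=2$. The square $Q$ is mapped to a closed walk with at most four single flips. Each coordinate that changes is flipped at least twice, so at most two coordinates change. $\square$

**Proof of Lemma 6.** Let $X_d=\{x\in X:f(x)\in d\}$, so that $f(X_d)=f(X)\cap d$. Then
$$\Phi(f(X))=\sum_d\lambda(f(X_d))\;\le\;\sum_d\lambda(X_d)\;=\;\sum_c\lambda(f(X\cap c))\;\le\;\sum_c\lambda(X\cap c)=\Phi(X).$$
The two inequalities hold term by term, by Definition 4. The two middle sums are equal because both count the pairs $(c,d)$ for which some $x\in X$ has $x\in c$ and $f(x)\in d$. $\square$

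**Proof of Lemma 7.** Equality in the last display gives $\lambda(f(X_d))=\lambda(X_d)$ for every $d$. Fix $d$, and let $Z$ be the set of states $x\in X$ such that every cell containing $x$ meets $X_d$. Then $X_d\subseteq Z$, and the two sets meet the same cells. Hence
$$\lambda(f(Z))\le\lambda(Z)=\lambda(X_d)=\lambda(f(X_d)).$$
Since $f(X_d)\subseteq f(Z)$, these two images also meet the same cells. The set $f(X_d)$ meets no cell of the context of $d$ other than $d$ itself. The cells of a context partition the states, so $f(Z)\subseteq d$. Thus $Z=X_d$. $\square$

**Lemma A.2.** *Under the assumptions of Lemma 7, if $1\le\lambda(X)\le\kappa$, then a circuit of size $O(\kappa(\kappa+n))$ agrees with $f$ on $X$.*

*Proof.* For each of the at most $\kappa$ cells $c$ that meet $X$, compute whether $x\in c$, using $O(n)$ gates. At most $\kappa$ cells $d$ meet $f(X)$. By Lemma 7, for $x\in X$ we have $f(x)\in d$ if and only if $x$ lies in none of these cells $c$ that miss $X_d$. This takes $O(\kappa)$ gates for each $d$. Finally, for each fluent $p$ choose a context containing it. The value of $p$ in $f(x)$ is the disjunction of the tests $f(x)\in d$ over the cells $d$ of that context that meet $f(X)$ and make $p$ true. $\square$

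**Proof of Theorem 8.** Let $X^t$ be the image of $X$ under the first $t$ actions. We have $\lambda(X^t)\le\kappa$ for all $t$. By Lemma 6, the integers $\Phi(X^t)$ are non-increasing, and they lie between $1$ and $\kappa^2$. So fewer than $\kappa^2$ actions lower $\Phi$. Implement each of these directly, with $O(|P|)$ gates.

The other actions form at most $\kappa^2$ consecutive stretches, on each of which $\Phi$ is constant. If $f$ is non-spreading on a set and $f'$ is non-spreading on its image, then $f'\circ f$ is non-spreading on the set. Hence the composition of a whole stretch satisfies the assumptions of Lemma A.2 on the belief where the stretch begins. Connecting these circuits in order gives size $O(\kappa^2|P|+\kappa^3(\kappa+n))$. $\square$

**Proof of Theorem 10.** The program stores two circuits of size at most $s$ and performs its checks by enumerating states one at a time. It uses polynomial space, so Lemma A.1 gives the time bound.

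By induction, when the program has done $\pi$, the sequence $\pi$ is executable on $B$ and $C$ agrees with $\pi$ on $B$. An accepted sequence therefore solves $B$, and is a conformant plan if $B$ is a basis.

Conversely, a conformant plan solves $B$. By Theorem 8, each of its prefixes agrees on $B$ with a circuit of size at most $s$. The run that picks these circuits passes all the checks. $\square$

The last paragraph uses only the existence of small circuits for the prefixes. We use it in this form below.

**Proof of Theorem 12, part 1.** Control fluents are constant on every reachable belief. An assignment makes no fluent unknown, and a schema affects only its arguments. So if all schemas are non-spreading, the problem is non-spreading for $S_0$ and singleton contexts. Theorem 10 applies with $\kappa=2n$.

If $\Gamma$ is degenerate, then after any sequence each fluent is an affine function, a disjunction, or a conjunction of the initial values, according to the case. Circuits of size $O(n^2)$ therefore suffice, and $K_{S_0,s}$ is sound and complete for a suitable $s=O(n^2)$.

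Membership in PSPACE follows. Hardness holds because the control part is an arbitrary classical problem. $\square$

**Proof of Theorem 12, part 2.** Membership in EXPSPACE follows by nondeterministic search over explicit beliefs.

For hardness, use Lemma A.1 to encode a polynomial-space *controller* in the control fluents. Its labels are the data operations and the *tests*. A test is an action whose additional precondition is one data literal. There are polynomially many labels. The conformant plans correspond to the accepting runs of the controller whose tests succeed from every initial state.

*Evaluating circuits.* Let $g\in\Gamma$ copy, as witnessed by two inputs that differ only in position $i$. Apply $g$ with a fluent holding a value $v$ in position $i$, and with spare fluents set to the witnessing constants in the other positions. Two of the outputs then hold $v$ or $\neg v$, with signs that are known in advance. If one holds $\neg v$, the same procedure provides negation, and the sign can be corrected. So one fluent holding $v$ can be turned into two.

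Any output coordinate of a schema can likewise be evaluated, at the cost of its arguments. By Post's (1941) classification, a set of Boolean functions that is not contained in the affine functions, the disjunctions, or the conjunctions generates $\wedge$ and $\vee$ with the help of the constants. The controller can remember which fluent holds each value and which fluents are spare. It can thus evaluate monotone circuits of polynomial size without losing their inputs, using polynomially many data fluents.

*Storing a table.* Take data fluents $p_i^0,p_i^1$ for $i=1,\dots,m$, with initial clauses stating that exactly one of each pair is true. All other fluents are initially known, so the initial states correspond to the addresses $c\in\{0,1\}^m$. Two further values start as $y^0=1$ and $y^1=0$. For an address $c$ put
$$E_c=\bigwedge_i p_i^{c_i},\qquad D_c=\bigvee_i p_i^{1-c_i}.$$
Then $E_c$ holds only in the run from address $c$, and $D_c$ holds in all the other runs.

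To write the bit $v$ at $c$, the controller sets $y^v:=y^v\vee E_c$ and $y^{1-v}:=y^{1-v}\wedge D_c$. It follows that, in the run from $c$, the value $y^v$ is true exactly when the table holds $v$ at $c$. To read the entry at $c$, the controller guesses $v$, computes $D_c\vee y^v$, and tests it. The test succeeds in all runs exactly when the guess is right.

The controller thus has a memory of $2^m$ bits. It can simulate any machine that uses exponential space, which proves hardness.

Finally, let the controller count from $0$ to $2^{2^m}-1$ in this memory and then accept. The resulting problem has size $m^{O(1)}$, it is solvable, and all its plans have at least $2^{2^m}-1$ actions. A complete translation with $r$ fluents is solvable, so it has a plan with at most $2^r-1$ actions. By soundness, $r\ge 2^m$. $\square$

**Proof of Theorem 12, part 3.** The prefixes of a shortest plan define distinct maps from $S_0$ to $\{0,1\}^n$. For any two initial states, the Hamming distance between their images never increases. The matrix of these distances therefore changes at most $n4^n$ times.

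Hamming distance is squared Euclidean distance. So two maps with the same distance matrix differ by an affine isometry between the affine hulls of their images. Fix one such map, and choose at most $n+1$ initial states whose images span its affine hull. Any map with the same matrix is determined by its values on these states, so there are at most $2^{n(n+1)}$ of them.

The plan thus has length at most $(n4^n+1)2^{n(n+1)}$. It can be guessed and verified in exponential time. $\square$

**Proof of Corollary 13.** By Proposition 5, a schema of one of the listed kinds either copies or is non-spreading. Hence part 1 or part 2 of Theorem 12 applies.

Now let all schemas be conservative. If they are all monotone, they are non-spreading. Otherwise one of them, $g$, is not monotone. Then $g$ copies, and it is neither disjunctive nor conjunctive. It is not affine either. Indeed, a conservative affine map fixes zero, sends unit vectors to unit vectors, and sends no two of them to the same one, so it permutes the coordinates. Thus $\Gamma$ is not degenerate, and part 2 applies. $\square$

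**Lemma A.3.** *Use singleton contexts. Let $f$ be non-spreading on the whole cube, and let $\Phi(f(X))=\Phi(X)$. Then each output of $f$ agrees on $X$ with a literal or a constant.*

*Proof.* For a literal $d$ with $X_d\ne\emptyset$, let $Q_d$ be the smallest subcube containing $X_d$. As in Lemma 7,
$$\lambda(f(Q_d))\le\lambda(Q_d)=\lambda(X_d)=\lambda(f(X_d)),$$
so $d$ holds throughout $f(Q_d)$. If an output $p$ is not constant on $X$, the subcubes $Q_p$ and $Q_{\neg p}$ are therefore disjoint. Some input $q$ is then fixed to opposite values in them, and $p$ agrees on $X$ with $q$ or $\neg q$. $\square$

**Proof of Theorem 14.** The program stores the control fluents explicitly. It also stores a circuit $C$ from the initial to the current data values, and a set $\Sigma$ of data clauses with at most two literals that hold in the current belief. Initially $C$ is the identity and $\Sigma$ is empty. Let $X$ be the set of models of $\Sigma$, and use singleton contexts.

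For a data operation $f$, the program checks whether every output of $f$ agrees on $X$ with a literal or a constant. If so, it only redirects the outputs of $C$, which are stored as signed pointers or constants. If not, it appends $O(1)$ gates for $f$. In both cases $C$ remains correct, because $X$ contains the data values of the current belief. The program then replaces $\Sigma$ by all clauses with at most two literals that hold on $f(X)$. Since $f$ has bounded arity, these steps reduce to polynomially many 2-SAT tests.

The models of the new $\Sigma$ realize the same pairs of literals as $f(X)$. By Lemma 6, $\Phi(X)$ does not increase. By Lemma A.3, it drops whenever gates are appended. As $\Phi(X)\le4n^2$, the circuit always has size $O(n^2)$.

Before each action, a data precondition is accepted at once if $\Sigma$ entails it. Otherwise it is checked by evaluating $C$ on all initial states. If it holds, it is added to $\Sigma$, which lowers $\Phi(X)$. There are thus at most $4n^2$ successful enumerations for preconditions, and one more for the goal. The program accepts exactly the conformant plans, within $|P|^{O(1)}(T+2^n)$ steps. Lemma A.1 gives the translation. $\square$

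**Proof of Theorem 15, upper bound.** Fix an action sequence, consider its runs from all initial states, and let $n\ge2$ be the number of data fluents. Call an application of $h$ *effective* if two of its first three arguments are true together in some run. Any other application only sets its fourth argument to false. It suffices to show that there are $n^{O(\log n)}$ effective applications. The sequence then has a circuit of size $N^{O(\log N)}$, and $K_{S_0,s}$ is sound and complete for a suitable $s$ of this order.

Initially each data fluent holds a *wire* of weight 1. An application of $h$ whose first three arguments are all true in some run creates a new wire in its fourth argument. The *parents* of this wire are the wires in the first three arguments, and its weight is the sum of theirs. A wire ends when its fluent is assigned false or is used as a fourth argument. A fluent that holds no wire is false in all runs.

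In each run, the total weight of the true wires never increases. Hence every wire has weight at most $n$.

During its life, a wire can only change from true to false. After an application of $h$, no two of the first three arguments are true together. So each effective application *separates* a pair of wires: they were true together in some run before, and never are afterwards. A pair is separated at most once, and the creation of a wire separates all three pairs of its parents.

Order the wires by creation time, breaking the initial ties arbitrarily. A wire coexists with at most $n-1$ older wires, since all of these must be present just after its creation.

Let $W_j$ be the number of wires of weight at most $2^j$, so that $W_0=n$. Consider a created wire of weight at most $2^{j+1}$. Let $a$ be its oldest parent, and let $b$ be the lighter of the other two. Then $b$ has weight at most $2^j$, and the pair $(a,b)$ determines the created wire. Therefore
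$$W_{j+1}\le n+(n-1)W_j\le nW_j .$$
There are thus at most $n^{\lceil\log_2n\rceil+1}$ wires. Each effective application separates a wire from an older one, so there are at most $n^{\lceil\log_2n\rceil+2}$ effective applications. $\square$

**Proof of Theorem 15, lower bound.** Fix $d\ge1$ and $m=2^d$. A *group* is a set of $m$ data fluents of which exactly one is initially true. We define *generators*, which are fixed procedures that deliver their outputs one at a time. A generator of level $\ell$ has $m^{\ell+1}$ outputs.

A generator of level 0 is a group, and its outputs are the fluents of the group. A generator of level $\ell+1$ consists of a new group $a_0,\dots,a_{m-1}$, two generators of level $\ell$ on disjoint fluents, and $2m$ buffer fluents to receive their outputs. It works in $m^\ell$ rounds. In each round it obtains the next $m$ outputs $b_0,\dots,b_{m-1}$ of the first subgenerator and the next $m$ outputs $c_0,\dots,c_{m-1}$ of the second. Then, for each pair $(i,j)$ in turn, it applies
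$$h(a_{i+j\bmod m},\,b_i,\,c_j,\,e).$$
Here $e$ is a fluent supplied by the caller, and it holds the next output. A generator of level $d$ uses $O(m2^d)=O(m^2)$ fluents.

The *support* of an output is the set of initial choices in the groups that make it true when it is delivered. We claim that the supports are non-empty and pairwise disjoint. This is clear at level 0. At level $\ell+1$, a true output consumes the only true $a$-fluent, so the supports are disjoint.

To make output $(i,j)$ of a given round true, use the induction hypothesis to choose values in the two subgenerators that make $b_i$ and $c_j$ of that round true, and choose $a_{i+j\bmod m}$ true. No other output of either subgenerator is then true. Any two of these three values meet only in application $(i,j)$ of that round. Earlier applications at this level therefore see at most one true value among their first three arguments, and leave it unchanged. All three values are true when they meet, which proves the claim.

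The problem $P_d$ has the fluents of two generators of level $d$, with initial clauses forcing corresponding groups of the two to have equal values. It also has a fluent $y$ that is initially true, and fluents $e,z,w$. These three and all buffers are initially false. The actions are all applications of $h$ and, for each fluent $x$, a test with precondition $\neg x$ and no effect. The goal is empty. The size of $P_d$ is $N=m^{O(1)}$. Both generators have the same supports $A_1,\dots,A_R$, where $R=m^{d+1}=N^{\Omega(\log N)}$.

The fluent $z$ stays false in what follows, so $h(e,y,z,w)$ replaces $(e,y)$ by $(e\wedge\neg y,\;y\wedge\neg e)$. For $Z\subseteq\{1,\dots,R\}$ define two sequences.

- The sequence $\alpha_Z$ runs the first generator with outputs in $e$. After each output $t\in Z$ it applies $h(e,y,z,w)$. This makes $y$ false exactly on the supports $A_t$ with $t\in Z$.
- The sequence $\beta_Z$ runs the second generator with outputs in $e$. After each output $t\notin Z$ it applies $h(e,y,z,w)$ and tests $\neg e$.

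The test for $t$ succeeds exactly when $y$ was true throughout $A_t$. Since the supports are non-empty and disjoint, $\alpha_Z\beta_{Z'}$ is a conformant plan if and only if $Z\subseteq Z'$.

Take a sound and complete translation. For each $Z$, choose a classical plan for $\alpha_Z\beta_Z$, and let $q_Z$ be its state just after the last action of $\alpha_Z$. If $q_Z=q_{Z'}$, exchanging suffixes gives classical plans for both $\alpha_Z\beta_{Z'}$ and $\alpha_{Z'}\beta_Z$. By soundness, $Z=Z'$. The translation therefore has at least $2^R$ states, and at least $R$ fluents. $\square$

**Proof of Theorem 16.** A sensing action whose outcome is already known can be deleted from a plan. Any other observation, of a fluent $p$, removes at least one cell from each context containing $p$, whichever value is observed. Actions do not increase $\lambda$, so a branch contains at most $\kappa$ such observations. By Theorem 8, the actions before, between, and after them form segments that each agree, on their starting belief, with a circuit of size $O(\kappa^3(\kappa+|P|))$.

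Represent a belief by a stack of such circuits, separated by the observed literals. Its states can be enumerated in polynomial space, by passing each model of $I$ through the stack and discarding those that contradict an observation.

A nondeterministic procedure extends the top circuit one action at a time, as in Definition 9. It succeeds on the current belief if the goal holds there. Alternatively, it picks an executable sensing action with two possible outcomes, and calls itself on both in turn, each time pushing the observed literal and an identity circuit. The procedure can succeed exactly when a plan exists. Its recursion depth is at most $\kappa$, so it uses polynomial space, and Savitch's theorem removes the nondeterminism. $\square$

## References

Aaronson, S., Grier, D., & Schaeffer, L. (2017). The classification of reversible bit operations. In *Proc. ITCS*.

Albore, A., Palacios, H., & Geffner, H. (2009). A translation-based approach to contingent planning. In *Proc. IJCAI*.

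Albore, A., Palacios, H., & Geffner, H. (2010). Compiling uncertainty away in non-deterministic conformant planning. In *Proc. ECAI*.

Albore, A., Ramírez, M., & Geffner, H. (2011). Effective heuristics and belief tracking for planning with incomplete information. In *Proc. ICAPS*.

Birget, J.-C. (1992). Intersection and union of regular languages and state complexity. *Information Processing Letters, 43*.

Bonet, B., & Geffner, H. (2014). Belief tracking for planning with sensing: Width, complexity and approximations. *Journal of Artificial Intelligence Research, 50*.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artificial Intelligence, 69*.

Chung, M. J., & Ravikumar, B. (1990). Bounds on the size of test sets for sorting and related networks. *Discrete Mathematics, 81*.

Gál, A., & Robere, R. (2020). Lower bounds for (non-monotone) comparator circuits. In *Proc. ITCS*.

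Grastien, A., & Scala, E. (2020). CPCES: A planning framework to solve conformant planning problems through a counterexample guided refinement. *Artificial Intelligence, 284*.

Haslum, P., & Jonsson, P. (1999). Some results on the complexity of planning with incomplete information. In *Proc. ECP*.

Mayr, E. W., & Subramanian, A. (1992). The complexity of circuit value and network stability. *Journal of Computer and System Sciences, 44*.

Nebel, B. (2000). On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research, 12*.

Palacios, H., & Geffner, H. (2009). Compiling uncertainty away in conformant planning problems with bounded width. *Journal of Artificial Intelligence Research, 35*. arXiv:1401.3468.

Parberry, I. (1991). On the computational complexity of optimal sorting network verification. In *Proc. PARLE*.

Post, E. L. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

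Rintanen, J. (2004). Complexity of planning with partial observability. In *Proc. ICAPS*.

Shahaf, D., & Amir, E. (2007). Logical circuit filtering. In *Proc. IJCAI*.
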